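# On the Parameterized Complexity of Candidate Control for Amendment and Successive Winners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang (Algorithmica, 2025) classified the standard control problems for the amendment, full-amendment, and successive procedures, and listed eleven candidate control problems as open. We settle all of them. For the $h$-amendment procedure, the four candidate control problems are polynomial-time solvable for every constant $h$. With $h$ as the parameter, deleting candidates takes time $O^*(3^h)$, whereas adding candidates is XNLP-complete. For the $(m-h)$-amendment procedure, deleting candidates is polynomial-time solvable for every constant $h$. For the successive procedure with $n$ voters, constructive control by adding candidates is XNLP-complete with respect to $n$, and the other three problems take time $O^*(2^n)$. For the full-amendment procedure, constructive control by adding candidates is polynomial-time solvable for $n\le 2$ and NP-complete for every fixed $n\ge3$.

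## 1 Introduction

Parliaments usually consider competing proposals along an agenda. Under the amendment procedure, the current proposal faces the next one in a majority vote. Under the successive procedure, each proposal faces all later ones together. Bredereck et al. [4] studied agenda control, manipulation, and possible and necessary winners for both procedures.

Yang [14] studied control by adding or deleting voters or candidates, in the constructive form of Bartholdi, Tovey, and Trick [2] and the destructive form of Hemaspaandra, Hemaspaandra, and Rothe [9]. That paper also introduced the $h$-amendment procedures, in which a proposal faces the next $h$ proposals. Its classification leaves two groups of problems open.

1. The four candidate control problems for $h$-amendment, and the two deletion problems for $(m-h)$-amendment, are shown to be polynomial-time solvable only for $h=1$. Every constant $h\ge2$ is open [14, Section 5].
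2. Fixed-parameter tractability with respect to the number $n$ of voters is open for the four candidate control problems under the successive procedure, and for constructive control by adding candidates under the full-amendment procedure [14, Section 2.4].

We are not aware of later progress on these problems. We resolve both groups, and for the $h$-amendment procedure we also determine the parameterized complexity with respect to $h$. Table 1 gives an overview.

**Table 1.** Our results. Here $m$ and $n$ are the numbers of candidates and voters. The abbreviations are defined in Section 2.2.

| | CCAC | DCAC | CCDC and DCDC |
|---|---|---|---|
| $h$-amendment, parameter $h$ | $O^*(m^h)$, XNLP-complete (Thms. 1, 4) | $O^*(m^h)$, XNLP-complete (Thms. 1, 4) | $O^*(3^h)$ (Thm. 2); NP-complete for unbounded $h$ (Thm. 3) |
| $(m-h)$-amendment, constant $h$ | for $h=1$: in P if $n\le2$, NP-complete for each $n\ge3$ (Thm. 6) | in P [14] | $O^*(m^{2h})$ (Thm. 5) |
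| successive, parameter $n$ | $O^*(m^n)$, XNLP-complete (Thm. 8) | $O^*(2^n)$ (Thm. 7) | $O^*(2^n)$ (Thm. 7) |

Candidate control with few voters was studied for rules without an agenda by Chen et al. [5]. Bachmeier et al. [1] studied the hardness of majority-based problems with a constant number of voters. Our reductions build on the counter machines of Bodlaender et al. [3] and on Schnyder's theorem [13].

### 1.1 Motivation

The $h$-amendment procedures lead from the amendment procedure, where adding candidates is easy, to the full-amendment procedure, where its constructive version is hard [14]. Our results show where the difficulty arises. They also show that adding and deleting candidates, which have the same complexity for $h=1$, separate once $h$ is a parameter. The number of voters is a natural parameter when a small committee considers many proposals.

### 1.2 Organization

Section 2 fixes notation. Section 3 treats the $h$-amendment, $(m-h)$-amendment, and successive procedures in turn. Section 4 derives lower bounds on running times, and Section 5 concludes.

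## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$. The notation $O^*$ hides factors polynomial in the input size.

### 2.1 Elections

An election consists of a set of candidates and a multiset $V$ of $n\ge1$ votes, each a linear order of the candidates. Candidate $x$ *beats* $y$ if more than $n/2$ votes rank $x$ above $y$. It *majority-dominates* a set $S$ if more than $n/2$ votes rank $x$ above all members of $S$.

An *agenda* $\rhd$ is another linear order of the candidates. The words *predecessor*, *successor*, *first*, *last*, and *between* refer to the agenda. A successor of $x$ is a *victim* of $x$ if $x$ beats it, and a *blocker* of $x$ otherwise.

Let $K$ be a nonempty set of participating candidates, with the votes and the agenda restricted to $K$. The *distance* between two members of $K$ is the difference of their positions in $K$. We follow the definitions in [14].

- **Successive.** The winner of $K$ is the first candidate that majority-dominates its successors in $K$.
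- **$h$-Amendment.** In each round, the first remaining candidate is compared with the next $h$ remaining candidates, or with all the others if fewer remain. If it beats all of these, they are eliminated. Otherwise, it is eliminated. The candidate left at the end wins.
- **$(m-h)$-Amendment.** If $|K|>h$, the $(|K|-h)$-amendment procedure is applied. Otherwise, the first candidate wins. The case $h=1$ is the *full-amendment* procedure, which elects the first candidate without a blocker in $K$.

Under an amendment procedure, a candidate is a *holder* if at some time it is the first remaining candidate. Two facts follow from the definition of $h$-amendment.

**(W1)** The winner has no blocker in $K$, and a holder without a blocker in $K$ wins.

**(W2)** When a candidate $a$ becomes a holder, none of its successors has been eliminated. Hence $K$ has the same winner as the part of $K$ from $a$ on.

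### 2.2 Election Control Problems

Let $\tau$ be a procedure.

> **Constructive Control by Adding Candidates (CCAC-$\tau$)**
>
> **Given:** Disjoint sets $C$ and $D$ of registered and unregistered candidates, $p\in C$, votes $V$ and an agenda $\rhd$ over $C\cup D$, and an integer $k\ge0$.
>
> **Question:** Is there $D'\subseteq D$ with $|D'|\le k$ such that $p$ is the $\tau$ winner of $C\cup D'$?

In CCDC-$\tau$ we have $D=\emptyset$, and we ask for $C'\subseteq C\setminus\{p\}$ with $|C'|\le k$ such that $p$ wins $C\setminus C'$. The destructive versions DCAC-$\tau$ and DCDC-$\tau$ ask that $p$ does not win. We put $m=|C\cup D|$. All these problems are in NP for the above procedures.

### 2.3 Parameterized Complexity

We use the standard notions from [7]. A problem with parameter $\kappa$ is in XNLP if it can be solved nondeterministically in time $f(\kappa)|I|^{O(1)}$ and, simultaneously, space $f(\kappa)\log|I|$, where $I$ is the instance and $f$ is computable. Hardness is defined by parameterized logspace reductions. An XNLP-hard problem is W[$t$]-hard for every $t$ [3].

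### 2.4 Auxiliary Problems

We use Independent Set, which is NP-complete and W[1]-hard with respect to the solution size [7], and Vertex Cover on planar graphs, which is NP-complete [8]. We also use the acceptance problem for nondeterministic nondecreasing checking counter machines.

> **Accepting NNCCM**
>
> **Given:** Positive integers $\kappa,N,T$ in unary and, for each $t\in[T]$, a *check*: a set $J_t\subseteq[\kappa]$ of size one or two, with values $\rho_{t,i}\in\{0,\dots,N\}$ for $i\in J_t$.
>
> **Question:** Are there integers $0\le v_{1,i}\le\dots\le v_{T,i}\le N$ for all $i\in[\kappa]$ such that every $t\in[T]$ has an $i\in J_t$ with $v_{t,i}\ne\rho_{t,i}$?

We call such integers an *accepting run*. The problem is XNLP-complete with respect to the number $\kappa$ of counters [3]. The formulation in [3] also allows a check to test one counter against two different values. Such a check never rejects and can be dropped.

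### 2.5 Some Remarks

For amendment procedures, we usually specify an election by listing the blockers of each candidate. Every listed blocker beats the candidate it blocks, and in all other pairs the earlier candidate beats the later one. McGarvey's construction [12] produces suitable votes, two for each pair, in logarithmic space.

## 3 Our Results

### 3.1 The $h$-Amendment Procedure

We first restate the procedure so that it reads $K$ one candidate at a time, in agenda order. It maintains a sequence called the *buffer*, initially empty. The *step* that reads $c$ has three parts.

1. Append $c$.
2. While the first entry fails to beat some other entry, remove the first entry (*pop* it).
3. If there are $h+1$ entries, remove all but the first (*flush*).

**Lemma 1.** *After each step, the buffer has at most $h$ entries, and the first beats all the others. The holders are the candidates that are first in the buffer at some moment. After the last step, the first entry is the winner.*

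*Proof.* The first assertion follows by induction. Regard the buffer, followed by the unread candidates, as the sequence of remaining candidates. The buffer never exceeds $h+1$ entries. Thus a pop is a round that eliminates the holder, and a flush is a round that the holder survives. After the last step, the first entry beats all other remaining candidates and wins. ∎

**Theorem 1.** *CCAC, DCAC, CCDC, and DCDC for $h$-amendment can be solved in time $O^*(m^h)$. With respect to $h$, they are in XNLP.*

*Proof.* Scan $C\cup D$ in agenda order. For each candidate that may be added or deleted, choose whether it participates, and read the participating candidates into the buffer. It suffices to store the position in the agenda, the budget spent, and the buffer. By Lemma 1, the final buffer identifies the winner. There are $O^*(m^h)$ states, so dynamic programming gives the time bound. Making the choices nondeterministically takes polynomial time and space $O(h\log|I|)$. ∎

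For deletion, far fewer states are needed. The reason is that if a holder has many deleted victims in the right place, some of them can be restored without changing the winner.

**Lemma 2.** *Let $K$ be inclusion-maximal among the subsets of $C$ with winner $q$. Let $(b_1,\dots,b_j)$ be the buffer after some step of the run on $K$, and suppose that $b_t$ is a holder, where $2\le t\le j$. Then $b_2,\dots,b_t$ are among the first $h$ victims of $b_1$ in $C$, counted from $b_2$ on.*

*Proof.* The candidates $b_2,\dots,b_t$ are victims of $b_1$ and are consecutive in $K$. No step from the one reading $b_2$ to the one reading $b_t$ flushes, since a flush would have removed $b_2$. Since $b_t$ later reaches the front of the buffer, the entries before it are popped one by one. Hence they are all holders.

Suppose the statement fails. Then $b_1$ has at least $h$ victims in $C$ from $b_2$ (inclusive) to $b_t$ (exclusive). Let $c_1,\dots,c_r$ be those outside $K$, in agenda order, and let $K_i=K\cup\{c_1,\dots,c_i\}$ for $0\le i\le r$. Call a step *critical* if it reads a candidate strictly between $b_2$ and $b_t$.

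The runs on all $K_i$ agree up to and including the step reading $b_2$. In none of them is $b_1$ popped at a critical step, since it beats every candidate read at such a step. The run on $K_0$ has no critical flush. The run on $K_r$ has one, because otherwise the buffer would end a step with at least $h$ entries behind $b_1$.

Choose the least $i\ge1$ such that the run on $K_i$ has a critical flush. Let the first such flush occur when reading $e$, and let $u$ be the entry that survives it. We note two properties.

- By the choice of $i$, the candidate $e$ does not precede $c_i$. Let $a$ be the next member of $K_i$ after $e$. Then $a\in\{b_3,\dots,b_t\}$, so $a$ is a holder in the run on $K$. Moreover, $K$ and $K_i$ coincide from $a$ on.
- Since $b_1$ has not been popped, $u$ is $b_1$ or stands before $b_1$ in the buffer. Thus $u$ is in the buffer just after the step reading $b_2$. It beats all entries behind it at that moment, and it beats all members of $K_i$ from $b_2$ to $e$.

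By the second property, $u$ is still in the buffer of the run on $K$ when $a$ is appended. As $a$ is a holder in that run, $u$ is later popped while $a$ is behind it. The buffer then has at most $h+1$ entries. Therefore $u$ has a blocker among the first $h$ members of $K$ from $a$ on.

In the run on $K_i$, the candidates remaining after the flush are $u$ and the members of $K$ from $a$ on. The next round therefore eliminates $u$, and $a$ becomes a holder. By (W2), $K_i$ and $K$ have the same winner. This contradicts the maximality of $K$. ∎

**Theorem 2.** *CCDC and DCDC for $h$-amendment can be solved in time $O^*(3^h)$.*

*Proof.* We replace the buffer by a *summary*, which is a sequence of named entries followed by blanks. A named entry is a candidate and may carry a flag. A summary reads a candidate $c$ nondeterministically, as follows.

1. Flag every named entry that does not beat $c$. Then append a blank or, provided that there is no blank, append $c$ without a flag.
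2. While the first entry is flagged, remove it. Abort if the first entry is now a blank.
3. If there are $h+1$ entries, remove all but the first.

Consider a run on a set $K$ that does not abort. By induction on the steps, the summary has the same length as the buffer, and each named entry equals the corresponding buffer entry. Moreover, a named entry is flagged exactly when it fails to beat a later buffer entry. Hence the first entry of the final summary is the winner of $K$.

Let $b_1,\dots,b_t$ be the named entries of a summary. Call the summary *compact* if $t\le1$, or if $b_2,\dots,b_t$ are among the first $h$ victims of $b_1$ in $C$ counted from $b_2$ on. After a step, $b_1$ is unflagged. A compact summary is then determined by:

- the candidates $b_1$ and, if present, $b_2$;
- the number of blanks;
- the status (absent, flagged, or unflagged) of each of these at most $h$ victims.

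There are thus $O(h3^hm^2)$ compact summaries, and they can be listed in time $O^*(3^h)$.

Scan $C$ in agenda order, either deleting or reading each candidate, and never deleting $p$. For each position and each compact summary, compute the least number of deletions with which that summary is reachable through compact summaries. Accept if some final summary is reached with at most $k$ deletions and its first entry is $p$ (for CCDC) or differs from $p$ (for DCDC). This takes time $O^*(3^h)$. By the invariant above, the algorithm accepts only Yes-instances.

Conversely, let $K$ be the set of candidates kept by a solution, and let $q$ be its winner. Enlarging $K$ preserves both $p\in K$ and the budget bound. We may therefore assume that $K$ is inclusion-maximal with winner $q$.

Consider the run that names exactly the holders of $K$. When a holder is appended, all entries before it are holders, so naming it is allowed. Only holders reach the front, so the run does not abort. By Lemma 2, all its summaries are compact. Hence the algorithm accepts. ∎

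The same proof works when candidates have nonnegative deletion prices. We turn to hardness. The next lemma transfers our reductions to the destructive problems.

**Lemma 3.** *An instance of CCAC or CCDC for $h$-amendment whose distinguished candidate is last can be transformed into an equivalent instance of DCAC or DCDC, respectively, with the same $h$ and $k$. The transformation adds $h+k+1$ candidates.*

*Proof.* Rename the distinguished candidate $q$. Append to the agenda $h+k$ registered dummies and then a new distinguished candidate $p$. No dummy blocks anyone, and $p$ blocks every other candidate except $q$.

Any control action leaves at least $h$ dummies. Let $K$ be the resulting set of candidates, and let $K_0$ be its part without the dummies and $p$. By (W1), $p$ loses if and only if $q\in K$ and $q$ becomes a holder.

As long as $q$ remains and is not first, no round involves $p$, and the holder beats all dummies. These rounds affect $K_0$ exactly as in the run on $K_0$ alone. Since $q$ is last in $K_0$, it becomes a holder if and only if it wins $K_0$. Thus $p$ loses if and only if $q$ wins $K_0$, and deleting dummies is useless. ∎

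**Theorem 3.** *If $h$ is part of the input, then CCDC and DCDC for $h$-amendment are NP-complete, and they are W[1]-hard with respect to $k$.*

*Proof.* Let $(G,k)$ be an instance of Independent Set, with $G=(U,F)$ and $2\le k\le|U|$. By adding two universal vertices, we may assume that $|F|\ge|U|$. Put
$$h=|F|+|U|-k+2,$$
so that $h>k$. Let $Z$ be a set of $|F|+1$ new candidates. The agenda is
$$y,\ F,\ w,\ U,\ z,\ Z,\ p,$$
with each set ordered arbitrarily. The only blocker of $y$ is $z$. The blockers of an edge are its endpoints. The only blocker of $w$ is $p$. No other candidate has a blocker. The budget is $k$.

The distance from $y$ to $z$ is $h+k$, and exactly $h+k$ candidates lie between $w$ and $p$.

$(\Rightarrow)$ Delete an independent set of size $k$. Then $y$ and every edge have a blocker within distance $h$, so they are eliminated one by one. Next, $w$ eliminates the $h$ candidates between $w$ and $p$, and is then eliminated. Hence $p$ wins.

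$(\Leftarrow)$ Suppose that $p$ wins after at most $k$ deletions. As $p$ is last and is not the only candidate left, the preceding holder is blocked by $p$. That holder is therefore $w$, and it eliminates the candidates between $w$ and $p$ in groups of exactly $h$. Their number lies between $h$ and $h+k<2h$, so it equals $h$. Consequently, exactly $k$ candidates are deleted, all between $w$ and $p$.

In particular, $y$ and all edges participate. Each is within distance $|F|+1\le h$ of $w$, and would eliminate $w$ by surviving a round. Hence each becomes a holder and has a participating blocker within distance $h$. For $y$, this forces all $k$ deletions to lie between $y$ and $z$, and thus in $U$. For the edges, it means that the deleted vertices form an independent set.

Lemma 3 gives the result for DCDC. ∎

Lemma 2 does not help with adding candidates, because there the extra candidates consume budget. Indeed, the complexity is different.

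**Theorem 4.** *CCAC and DCAC for $h$-amendment are XNLP-complete with respect to $h$.*

*Proof.* By Theorem 1 and Lemma 3, it suffices to reduce Accepting NNCCM to CCAC with $p$ last. Put $h=8\kappa+3$ and $k=\kappa T$. For each $t\in[T]$, create a *layer* consisting of:

- registered candidates $e_t$ and $g_{t,i}$ for $i\in[\kappa]$;
- unregistered candidates $x_{t,i,a}$ for $i\in[\kappa]$ and $0\le a\le N$.

The agenda lists the layers in increasing order and ends with $p$. Within each layer, the registered candidates come first. The blockers are as follows.

| Candidate | Blockers |
|---|---|
| $g_{t,i}$ | $x_{t,i,a}$ for all $a$ |
| $e_t$ | $x_{t,i,a}$ for $i\in J_t$ and $a\ne\rho_{t,i}$ |
| $x_{t,i,a}$ with $t<T$ | $x_{t+1,i,b}$ for $b\ge a$ |
| $x_{T,i,a}$ | $p$ |

The construction can be carried out in logarithmic space.

$(\Rightarrow)$ Given an accepting run, add all $x_{t,i,v_{t,i}}$. Every participating candidate other than $p$ then has a participating blocker. By (W1), $p$ wins.

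$(\Leftarrow)$ Suppose that $p$ wins after at most $\kappa T$ additions. Call a layer *heavy* if at least $3\kappa+1$ of its candidates are added.

Let $c$ be a participating candidate that never becomes a holder. It is eliminated in a round survived by some holder $y\ne p$. Since $y$ does not win, this round eliminates exactly $h$ candidates, all lying between $y$ and its first participating blocker. These candidates belong to at most two consecutive layers, so at most $2\kappa+2$ of them are registered. At least $6\kappa+1$ of them were added. Therefore the layer of $c$ is heavy or adjacent to a heavy layer.

In a layer $t$ that is neither heavy nor adjacent to a heavy layer, every $g_{t,i}$ is thus a holder and needs a blocker. Such a layer has at least $\kappa$ added candidates. If there are $\eta$ heavy layers, the number of additions is at least
$$(3\kappa+1)\eta+\kappa(T-3\eta)=\kappa T+\eta .$$
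It follows that $\eta=0$, and so every participating candidate is a holder. By (W1), each of them other than $p$ has a participating blocker.

The candidates $g_{t,i}$ and the budget now force exactly one added candidate $x_{t,i,v_{t,i}}$ for each pair $(t,i)$. The blockers of these candidates give $v_{t,i}\le v_{t+1,i}$. The blocker of $e_t$ shows that check $t$ is passed. We have an accepting run. ∎

### 3.2 The $(m-h)$-Amendment Procedure

Here deleting a candidate also changes how many candidates are compared in a round. Yang [14] gives a greedy algorithm for $h=1$ and shows that it fails for $h=2$. We combine a greedy step with an enumeration of the runs that it misses.

**Theorem 5.** *CCDC and DCDC for $(m-h)$-amendment can be solved in time $O^*(m^{2h})$.*

*Proof.* We construct a list of subsets of $C$ such that every nonempty $K\subseteq C$ is contained in a listed set with the same winner. Both problems are then solved by computing the winner of each listed set that contains $p$ and has size at least $m-k$.

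Call a set $K$ containing $q$ *$q$-regular* if the following two conditions hold.

1. The candidate $q$ has no blocker in $K$.
2. Every predecessor $x$ of $q$ in $K$ has a blocker $z\in K$ such that at least $h-1$ members of $K$ precede $x$ or succeed $z$.

Condition 2 says that $z$ is within distance $|K|-h$ of $x$. Hence $q$ wins every $q$-regular set of size greater than $h$.

Start from $C$, remove the blockers of $q$, and repeatedly remove a predecessor of $q$ that violates Condition 2. The result $K_q$ is $q$-regular. A candidate that violates Condition 2 in a set also violates it in every subset containing that candidate. Thus $K_q$ contains every $q$-regular set.

The list consists of:

- (a) all nonempty sets of size at most $2h$;
- (b) the sets $K_q$ for $q\in C$;
- (c) for every $S\subseteq C$ of size $h$ and every two candidates $w\rhd a$ that are consecutive in $S$, the union of $S$ with all victims of $w$ between $w$ and $a$.

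It can be built in time $O^*(m^{2h})$.

Let $K$ have winner $q$. By (a), we may assume that $H=|K|-h>h$. If no holder preceding $q$ survives a round, then $K$ is $q$-regular, and $K_q$ is the required superset.

Otherwise, let $w$ be the first holder that survives a round. Since $w\ne q$, this round eliminates a set $B$ of exactly $H$ candidates and leaves a successor of $w$. Let $S=K\setminus B$, so that $|S|=h$, and let $a$ be the member of $S$ following $w$. The corresponding set in (c) is $K'=S\cup B'$ for some $B'\supseteq B$. The procedure on $K'$ is the $|B'|$-amendment procedure.

Each predecessor of $w$ has a blocker within distance $H$ in $K$. That blocker is within distance $H+|B'\setminus B|=|B'|$ in $K'$. Hence, in $K'$, the predecessors of $w$ are eliminated one by one, and $w$ then eliminates exactly $B'$.

The runs on $K$ and $K'$ now have the same remaining candidates, at most $h$ in number. Since $|B'|\ge H>h$, every further round in either run involves all remaining candidates. The winners therefore coincide. ∎

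We next consider few voters. We use Schnyder's theorem in the following constructive form.

**Lemma 4** (Schnyder [13]). *Given a planar graph $(U,F)$, one can compute in polynomial time three linear orders $L_1,L_2,L_3$ on $U\cup F$ such that all three rank $y$ above $x$ if and only if $x$ is an edge and $y$ is one of its endpoints.*

**Theorem 6.** *CCAC-Full-Amendment is polynomial-time solvable for $n\le2$. It is NP-complete for every fixed $n\ge3$, even if the distinguished candidate is last.*

*Proof.* For $n\le2$, a majority consists of all votes. The full-amendment and successive procedures then coincide, and the algorithm of Theorem 8 below applies.

For $n\ge3$, let $(G,k)$ be an instance of Vertex Cover with $G=(U,F)$ planar. Take the orders from Lemma 4. Let $C=F\cup\{p\}$ and $D=U$, and let the budget be $k$. The agenda is the reverse of $L_3$, followed by $p$. The votes are:

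- $p$, followed by $L_1$;
- $L_2$, followed by $p$;
- $F$ in agenda order, followed by $p$ and then by $U$.

If $n$ is even, include the third vote twice. Add pairs of opposite votes until there are $n$ votes. These pairs do not affect who beats whom.

Every edge beats $p$, and $p$ beats every vertex. Let $e$ be an edge, and let $y\ne p$ be a successor of $e$. The third vote ranks $e$ above $y$. For either parity of $n$, it follows that $e$ fails to beat $y$ exactly when both $L_1$ and $L_2$ rank $y$ above $e$. Being a successor means that $L_3$ does so as well. By Lemma 4, the blockers of $e$ are exactly its endpoints.

Candidate $p$ wins if and only if every other participating candidate has a participating blocker. This holds if and only if the added vertices form a vertex cover. ∎

### 3.3 The Successive Procedure

Three of the four problems are fixed-parameter tractable with respect to $n$. The algorithms adapt those of [14] for the number of successors of $p$, replacing the enumeration of successors by an enumeration of sets of votes.

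**Theorem 7.** *CCDC, DCDC, and DCAC for the successive procedure can be solved in time $O^*(2^n)$.*

*Proof.* For deletion, enumerate a candidate $q$ and a submultiset $V'\subseteq V$ with $|V'|>n/2$. Remove from $C$ every successor of $q$ that some vote in $V'$ ranks above $q$. Then, while a predecessor of $q$ majority-dominates its remaining successors, remove it. The resulting set $K_{q,V'}$ has winner $q$.

Suppose that $q$ wins $K$ and that all votes in $V'$ rank $q$ above its successors in $K$. A candidate that majority-dominates a set also majority-dominates its subsets. By induction, no member of $K$ is ever removed, so $K\subseteq K_{q,V'}$. It therefore suffices to look for a set $K_{q,V'}$ that contains $p$ and has size at least $m-k$, with $q=p$ for CCDC and $q\ne p$ for DCDC.

For DCAC, there are two ways in which $p$ can lose $C\cup D'$.

**Case 1:** Some participating predecessor $c$ of $p$ majority-dominates its participating successors. Then adding only $D'\cap\{c\}$ also makes $p$ lose. This case is covered by testing all additions of at most $\min\{1,k\}$ candidates.

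**Case 2:** At least $n/2$ votes rank some participating successor of $p$ above $p$. For each successor $d$ of $p$, let $V_d$ consist of the votes ranking $d$ above $p$. We need at most $k$ unregistered successors whose sets $V_d$, together with those of the registered successors, cover at least $n/2$ votes. Dynamic programming over the $2^n$ possible sets of covered votes decides this. ∎

The remaining problem is hard.

**Theorem 8.** *CCAC-Successive can be solved in time $O^*(m^n)$. It is XNLP-complete with respect to $n$, even if the distinguished candidate is last.*

*Proof.* Scan the agenda backwards, choosing which unregistered candidates to add. Store the budget spent and, for each vote, its highest-ranked participating candidate seen so far. This information determines whether the next candidate majority-dominates its participating successors. We require that $p$ does and that no participating predecessor of $p$ does. There are $O^*(m^n)$ states, each of size $O(n\log|I|)$. This gives the time bound and membership in XNLP.

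For hardness, we reduce from Accepting NNCCM. We first construct a covering problem on the real line, and then realize it by $2\kappa$ votes.

*Candidates.* Let $M=2N+1$, and put $\mu_t=tM+M/2$ for every integer $t$. For $0\le t\le T+1$ and $i\in[\kappa]$, set $\rho_{t,i}=0$ whenever it is not already defined.

The registered candidates are $p$ and a collection of *points*. Each point $r$ has a coordinate $\gamma(r)$ and a nonempty set $A(r)\subseteq[\kappa]$ of *tracks*. There are two kinds of points.

- For each $i\in[\kappa]$ and each $z\in\mathbb Z+\frac12$ with $\mu_0\le z\le\mu_T$, there is a *link point* with coordinate $z$ and track set $\{i\}$.
- For each $t\in[T]$, there is a *check point* with coordinate $tM$ and track set $J_t$.

The unregistered candidates are $x_{t,i,a}$ for $0\le t\le T$, $i\in[\kappa]$, and $0\le a\le N$. Candidate $x_{t,i,a}$ has track $i$ and the open interval
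$$\bigl(tM+\rho_{t,i}-a,\ \ (t+1)M+\rho_{t+1,i}-a\bigr).$$
It *covers* a point $r$ if $i\in A(r)$ and its interval contains $\gamma(r)$. The budget is $k=\kappa(T+1)$.

*Agenda.* Sort the points and the unregistered candidates together in increasing order, using coordinates for the former and right endpoints for the latter. In a tie, unregistered candidates come before points. Put $p$ last. An unregistered candidate thus succeeds a point $r$ exactly when its right endpoint exceeds $\gamma(r)$.

*Votes.* For each $i\in[\kappa]$, create two votes.

- The vote $\succ_i$ begins with the points $r$ satisfying $i\in A(r)$ and the unregistered candidates of track $i$. These are sorted increasingly by coordinate and by *left* endpoint, respectively. In a tie, points come first, in agenda order. They are followed by $p$ and then by all other candidates.
- The vote $\succ_i'$ begins with the points $r$ satisfying $|A(r)|\le\kappa+1-i$, in agenda order. They are followed by $p$ and then by all other candidates.

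The construction can be carried out in logarithmic space.

We claim that $p$ wins if and only if the added candidates cover all points. An unregistered candidate is ranked above $p$ in only one of the $2\kappa$ votes, so it never wins. Let $r$ be a point. Exactly $\kappa+1-|A(r)|$ of the votes $\succ_i'$ rank $r$ above all its participating successors. The vote $\succ_i$ does so exactly when $i\in A(r)$ and no added candidate of track $i$ covers $r$. Hence $r$ has the required $\kappa+1$ votes exactly when it is uncovered. As $p$ is last, the claim follows.

*Covers.* The left endpoint of $x_{t,i,a}$ lies strictly between $\mu_{t-1}$ and $\mu_t$. Its right endpoint lies strictly between $\mu_t$ and $\mu_{t+1}$. The link points at $\mu_0,\dots,\mu_T$ and the budget therefore force a cover to contain exactly one candidate $x_{t,i,a_{t,i}}$ for each pair $(t,i)$.

Consider any selection of this form. Fix $t\in[T]$ and a track $i$. Only two selected intervals of track $i$ meet $[\mu_{t-1},\mu_t]$. The first contains $\mu_{t-1}$ and ends at $tM+\rho_{t,i}-a_{t-1,i}$. The second begins at $tM+\rho_{t,i}-a_{t,i}$ and contains $\mu_t$. These endpoints are integers, so we obtain the following.

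- The link points of track $i$ in this range are all covered if and only if $a_{t-1,i}\le a_{t,i}$.
- Under that inequality, both intervals miss $tM$ if and only if $a_{t-1,i}=a_{t,i}=\rho_{t,i}$.

Thus the selection is a cover if and only if every sequence $a_{0,i},\dots,a_{T,i}$ is nondecreasing, and every $t\in[T]$ has an $i\in J_t$ for which at least one of $a_{t-1,i}$ and $a_{t,i}$ differs from $\rho_{t,i}$.

$(\Rightarrow)$ Given an accepting run, put $a_{0,i}=0$ and $a_{t,i}=v_{t,i}$. This yields a cover.

$(\Leftarrow)$ Given a cover, choose $v_{t,i}\in\{a_{t-1,i},a_{t,i}\}$, different from $\rho_{t,i}$ whenever possible. Every check is passed, and $v_{t,i}\le a_{t,i}\le v_{t+1,i}$ for $t<T$. This is an accepting run. ∎

## 4 Algorithmic Lower Bounds

We use two known consequences of the Exponential Time Hypothesis (ETH).

- Independent Set on a graph $(U,F)$ cannot be solved in time $2^{o(|U|+|F|)}$ [7, 10].
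- Given a graph whose vertices are partitioned into $\kappa$ classes of equal size, one cannot decide in time $f(\kappa)|U|^{o(\kappa)}$, for any computable $f$, whether an independent set contains one vertex from each class [6, 7].

**Corollary 1.** *Assuming the ETH, the following hold for every computable function $f$.*

1. *CCDC and DCDC for $h$-amendment cannot be solved in time $2^{o(h)}|I|^{O(1)}$.*
2. *CCAC and DCAC for $h$-amendment cannot be solved in time $f(h)|I|^{o(h)}$.*
3. *CCAC-Successive cannot be solved in time $f(n)|I|^{o(n)}$.*

*Proof.* The first statement holds because the reduction of Theorem 3 has $h=O(|U|+|F|)$.

For the others, we reduce the partitioned problem to Accepting NNCCM, using a repetition argument as in [11]. Number the vertices of each class $0,\dots,N$, and use one counter per class. For every edge between different classes, create the check that forbids the corresponding pair of counter values. Repeat the whole list of checks $\kappa N+1$ times.

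An independent set with one vertex per class gives a constant accepting run. Conversely, the counters increase at most $\kappa N$ times in any run. They are therefore constant throughout some copy of the list, and in an accepting run their values there select an independent set.

The reductions of Theorems 4 and 8 take polynomial time and have $h=8\kappa+3$ and $n=2\kappa$, respectively. The second and third statements follow. ∎

## 5 Conclusion

We have settled the eleven candidate control problems left open in [14]. Under the ETH, the exponents in Theorems 2 and 8, and in Theorem 1 for adding candidates, are optimal up to constant factors. For the $h$-amendment procedure with parameter $h$, the boundary of tractability lies between deleting and adding candidates. For the successive procedure with parameter $n$, only constructive control by adding candidates is hard.

Two questions remain.

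- Theorem 5 gives a polynomial-time algorithm for each constant $h$. We do not know whether deleting candidates under $(m-h)$-amendment is fixed-parameter tractable with respect to $h$.
- We do not know whether the bases $3$ and $2$ in Theorems 2 and 7 can be lowered.
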